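\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of Explicit Binomial Confidence Intervals]
{Sharp Asymptotic Limits of Explicit Formulas for Binomial Confidence Intervals with Guaranteed Coverage Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we determine how short a binomial confidence interval with guaranteed coverage probability can be if it is given by an explicit formula. A formula is any function definable in an o-minimal structure. This allows radicals, exponentials, logarithms, normal quantiles and implicit equations, but not rounding. The limits concern large sample sizes $N$ and observed proportions bounded away from $0$ and $1$. Intervals found by search save the equivalent of order $\sqrt N$ trials over the Clopper-Pearson interval. We show that a formula saves only a bounded number, away from finitely many proportions. For formulas with monotone limits, we characterize the attainable savings by a Hardy-type inequality which does not depend on the confidence level. It follows that such a formula cannot save even a fraction of a trial on one range of proportions without losing on another. We also give a formula with one square root per limit which is valid at every sample size and level, and whose width exceeds the Clopper-Pearson width by $O(N^{-3/2})$.
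\end{abstract}

\maketitle

\section{Classic Confidence Intervals and Explicit Formulas}

A user who reports an error rate or a failure probability would like an interval which is short, has guaranteed coverage, and can be written down. The normal approximation lacks the second property \cite{BCD}, and the interval of Clopper and Pearson \cite{CP} lacks the third. Chen, Zhou and Aravena \cite{CZA} obtained a closed form with guaranteed coverage by inverting an inequality of Massart \cite{Massart}. At the $95\%$ level, their interval asymptotically needs about $1.9$ times as many trials as the Clopper-Pearson interval to reach the same width. They proposed to shorten it by tuning a parameter, and Chen \cite{Chen} pursued this proposal. Behind these papers lies a general question: how short can any explicit formula with guaranteed coverage be? Our goal is to answer it to a precision of a fraction of one trial.

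Let $K$ be the number of successes in $N$ independent trials with success probability $p$. Fix $\delta\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\frac\delta2)$. Limits $L(k,N)\le U(k,N)$ have {\it guaranteed coverage} if
\[
\Pr\{L(K,N)\le p\le U(K,N)\}\ge 1-\delta
\]
for all integers $N\ge1$ and all $p\in(0,1)$. Their width is $W=U-L$. We write
\[
v(x)=x(1-x),\qquad \gamma(x)=1-2x,\qquad \sigma=\sqrt{Nv(p)},\qquad \tau=\sqrt{Nv(k/N)}.
\]
Constants may depend on $\delta$ throughout.

\subsection{Clopper-Pearson Confidence Limits}

The Clopper-Pearson upper limit is the $p$ with $\Pr\{K\le k\}=\frac\delta2$, or $1$ if $k=N$. The lower limit is the $p$ with $\Pr\{K\ge k\}=\frac\delta2$, or $0$ if $k=0$. The width $W^*$ satisfies
\begin{equation}\label{cpwidth}
NW^*=2z\tau+1+\frac{z\,[(1-13v)z^2+2-17v]}{18\,\tau}+O(\tau^{-2}),\qquad v=v(k/N).
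\end{equation}
We derive this below. Thulin \cite{Thulin} gave the corresponding expansion of the expected width.

The Clopper-Pearson interval is known to be the smallest monotone interval when each tail error is required to be at most $\frac\delta2$ \cite{Wang,TZ}. If only the total error is controlled, it is not optimal. Shorter intervals were constructed by Sterne \cite{Sterne}, Crow \cite{Crow}, Blyth and Still \cite{BS}, Casella \cite{Casella} and Blaker \cite{Blaker}. These are computed by search, and their lack of a closed form is a standard objection to them \cite{Thulin}. We know of no earlier theorem showing that this drawback is unavoidable.

We measure an interval by its {\it saving}
\begin{equation}\label{saving}
s(k,N)\stackrel{\mathrm{def}}{=}\frac{N^{3/2}\,[W^*(k,N)-W(k,N)]}{z\sqrt{v(k/N)}},\qquad 0<k<N.
\end{equation}
If $s$ is bounded and $k/N$ stays away from $0$ and $1$, then $W=W^*\sqrt{N/(N+s)}\,(1+o(1/N))$. Thus $s$ is the number of extra trials that the Clopper-Pearson interval needs in order to be equally short. A gain of order $1/N$ in width is a saving of order $\sqrt N$ trials. The shortest intervals found by search achieve this order; see Remark~\ref{search}.

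\subsection{Explicit Formulas}

By an {\it explicit formula} we mean a pair $L\le U$ of functions of the real variables $N\ge1$ and $0\le k\le N$ which are definable, with real parameters, in an o-minimal expansion of the real field \cite{vdD}. It is {\it monotone} if $L$ and $U$ are nondecreasing in the real variable $k$.

By \cite{vdDM,Speissegger}, this class contains every finite expression built from real constants, arithmetic operations, radicals, $\exp$, $\ln$, $\Phi$, $\Phi^{-1}$, inverse trigonometric functions, sines of bounded arguments and case distinctions. It is also closed under solving equations and taking suprema. It contains the Wald, Wilson, Agresti-Coull, arcsine, logit, likelihood ratio and Chernoff intervals, their continuity corrections, and the intervals of \cite{CZA}. It excludes the integer part and nonconstant periodic functions of unbounded arguments.

Derivatives, limits and suprema of definable functions are definable. We use the following standard facts \cite[Chapters 3, 6 and 7]{vdD}.

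\begin{itemize}
\item[(T1)] A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of such sets their number is bounded, and a point of each nonempty member can be chosen definably.
\item[(T2)] A definable function of one variable is piecewise $C^1$ and monotone, with monotone derivative. In a definable family the number of pieces is bounded. In particular, limits at infinity exist in $[-\infty,\infty]$. By l'H\^opital's rule, $f(N)/\sqrt N\to c$ therefore implies $\sqrt N f'(N)\to c/2$.
\item[(T3)] Let $f(p,N)$ be definable on $J\times(N_0,\infty)$, where $J$ is an interval. There is a finite set $X$ such that, for every compact interval $I\subset J\setminus X$ and some $N_1$, the function $f$ is $C^1$ on $I\times[N_1,\infty)$ and monotone in $p$ there, in a direction independent of $N$.
\end{itemize}
Fact (T3) is obtained from the uppermost cells of a $C^1$ cell decomposition.

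\section{Rigorous Limits}

Our first result applies to every formula. It assumes nothing about tails, symmetry or monotonicity.

\begin{theorem}\label{bounded}
For every explicit formula with guaranteed coverage there is a finite set $X$ with the following property. For every compact $I\subset(0,1)\setminus X$,
\[
\sup\{s(k,N):\ N\ge1,\ k/N\in I\}<\infty .
\]
That is, $W\ge W^*-O(N^{-3/2})$ for $k/N\in I$.
\end{theorem}

For monotone formulas we can say exactly which savings are possible. Let $g$ be continuous on an open interval $J\subset(0,1)$. We call $g$ {\it attainable} if, for every compact $I\subset J$ and every $\epsilon>0$, some monotone explicit formula with guaranteed coverage satisfies $s(k,N)\ge g(k/N)-\epsilon$ for all large $N$ and all $k/N\in I$.

\begin{theorem}\label{main}
{\rm(i)} Every monotone explicit formula with guaranteed coverage satisfies
\begin{equation}\label{mainineq}
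\limsup_{N\to\infty}\frac1N\sum_{0<k<N}s(k,N)\,v(\tfrac kN)^{1/6}\,u(\tfrac kN)^2\ \le\ 4\int_0^1v^{7/6}(u')^2
\end{equation}
for all $u\in C_c^\infty(0,1)$.

{\rm(ii)} A continuous function $g$ on $J$ is attainable if and only if
\begin{equation}\label{hardy}
\int_J g\,v^{1/6}u^2\le4\int_Jv^{7/6}(u')^2\qquad\text{for all }u\in C_c^\infty(J).
\end{equation}
In that case, formulas using only arithmetic, square roots and case distinctions suffice.
\end{theorem}

\begin{corollary}\label{nofree}
Let $c>0$ and let $I_0\subset(0,1)$ be a compact interval of positive length. There are $c'>0$ and a compact $I\subset(0,1)$ such that the following holds for every monotone explicit formula with guaranteed coverage, once $N$ is large enough. If $s(k,N)\ge c$ for all $k/N\in I_0$, then $s(k,N)\le-c'$ for some $k/N\in I$.

On the other hand, some monotone explicit formula with guaranteed coverage has $s(k,N)\to0$ uniformly for $k/N$ in compact subsets of $(0,1)$.
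\end{corollary}

The Clopper-Pearson width is thus both attainable and admissible among monotone formulas, through the term of order $N^{-3/2}$. One might hope to do better by retuning the constants of a formula for each $N$, or by letting the formula grow. The next result shows that this does not recover the order $\sqrt N$.

\begin{theorem}\label{growing}
There is an absolute constant $c_0>0$ with the following property. Let $L\le U$ have guaranteed coverage and be nondecreasing in $k\in[0,N]$. Suppose that, for each $N$, their graphs are described by sign conditions on $O(N^{c_0})$ polynomials of degree $O(N^{c_0})$, with coefficients depending arbitrarily on $N$. Then, for each $u\in C_c^\infty(0,1)$, the average in \eqref{mainineq} is at most $o(\sqrt N)$.
\end{theorem}

\begin{remark}
The central step is Lemma~\ref{key}. As $p$ and $N$ vary, a formula cannot prevent both ends of its acceptance region from narrowly missing an integer at the same time. Since it cannot oscillate, it must allow for this worst position almost everywhere.

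Several other ingredients are borrowed. Widths are converted into sizes of acceptance regions as in Pratt \cite{Pratt}. The link between admissibility and a differential inequality is familiar in point estimation from Brown \cite{Brown}, Levit \cite{Levit} and Ghosh and Sinha \cite{GS}. The distribution modulo one of non-oscillating functions was studied by Boshernitzan \cite{Bosh}. The shifts by thirds in Lemma~\ref{rep} are those of Peizer and Pratt \cite{PP}, and the change of variable there is of the kind used by Temme \cite{Temme}.
\end{remark}

The proofs rest on six lemmas. For $x,y\in(0,1)$ let $\mathcal D(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. The lower bound below is the one behind Massart's inequality.

\begin{lemma}\label{kl}
$\displaystyle \frac{(y-x)^2}{2v(\frac{2y+x}3)}\le\mathcal D(x,y)\le\frac{(y-x)^2}{2v(y)^{2/3}v(x)^{1/3}}$.
\end{lemma}

\begin{proof}
Taylor's formula gives $\mathcal D=(y-x)^2\int_0^1(1-\lambda)/v(y+\lambda(x-y))\,d\lambda$. Since $1/v$ is convex, Jensen's inequality gives the lower bound.

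The function $(\rho^3-1)^2/(2\rho^2)-\rho^3+1+3\ln\rho$ vanishes at $\rho=1$. Its derivative is $(\rho^3-1)(\rho-1)^2(2\rho+1)/\rho^3$, so it is nonnegative for $\rho>0$. Taking $\rho^3=y/x$, we get
\[
y-x+x\ln\frac xy\le\frac{(y-x)^2}{2g_1},\qquad g_1=y^{2/3}x^{1/3}.
\]
Add the same inequality for $1-x$ and $1-y$, with $g_2=(1-y)^{2/3}(1-x)^{1/3}$. The upper bound follows because $g_1+g_2\le1$.
\end{proof}

\begin{lemma}\label{rep}
For an integer $0\le k<N$ put
\begin{equation}\label{shift}
A=k+\tfrac23,\qquad B=N-k-\tfrac13,\qquad n=N+\tfrac13,\qquad x=A/n,
\end{equation}
and let $r(y)=\operatorname{sgn}(y-x)\sqrt{2n\mathcal D(x,y)}$. Then
\[
\Pr\{K\le k\}=\Lambda\int_{r(p)}^\infty\varphi(r)h(r)\,dr,
\]
where
\[
h(r(y))=\frac{r(y)\,v(y)^{1/3}v(x)^{1/6}}{\sqrt n\,(y-x)}\in[0,1],\qquad
\Lambda=\frac{\sqrt{2\pi}\,A^{A-1/6}B^{B-1/6}\,\Gamma(n+\frac23)}{n^{n+1/6}\,\Gamma(A+\frac13)\Gamma(B+\frac13)}.
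\]
\end{lemma}

\begin{proof}
The probability is the integral over $(p,1)$ of the beta density with parameters $A+\frac13$ and $B+\frac13$. Substitute
\[
y^A(1-y)^B=x^A(1-x)^Be^{-r^2/2},\qquad r\,dr=\frac{n(y-x)}{v(y)}\,dy .
\]
The bound $h\le1$ is the upper bound of Lemma~\ref{kl}.
\end{proof}

The next lemma is the classical Cornish-Fisher expansion. We include a proof because we need it uniformly in $p$. With $v=v(p)$ and $\gamma=\gamma(p)$, define
\[
q(w)=Np-\frac12+\sigma w+\frac{\gamma(w^2-1)}6-\frac{(1+2v)w^3+(2-14v)w}{72\,\sigma}.
\]

\begin{lemma}\label{quantile}
Fix $M$. If $\sigma$ is large and $k$ is an integer with $|k-Np|\le M\sigma$, then $w=\Phi^{-1}(\Pr\{K\le k\})$ is bounded and $k=q(w)+O(\sigma^{-2})$, uniformly in $k$, $N$ and $p$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{rep}, put $\xi=(y-x)/v(x)$ and $\varepsilon=(nv(x))^{-1/2}$. Then $v(y)/v(x)=1+\gamma(x)\xi-v(x)\xi^2$. Uniformly in $x$ and $|\xi|\le\frac12$,
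\begin{equation}\label{rxi}
(\varepsilon r)^2=\xi^2\Big[1-\tfrac23\gamma(x)\xi+\tfrac12(1-3v(x))\xi^2+O(|\xi|^3)\Big].
\end{equation}
Hence
\[
h=\frac{\varepsilon r}{\xi}\Big(\frac{v(y)}{v(x)}\Big)^{1/3}=1-\kappa\varepsilon^2r^2+O(|\varepsilon r|^3),\qquad\kappa=\frac{1-v(x)}{36}.
\]
This estimate holds for all $r$, because $0\le h\le1$. Since $\Lambda\varphi h$ integrates to one, $\Lambda=1+\kappa\varepsilon^2+O(\varepsilon^3)$.

Now take $r=r(p)$. We have $\zeta=(x-p)/v=O(1/\sigma)$ and $\varepsilon=\sigma^{-1}+O(\sigma^{-2})$. Expanding about $p$ gives
\begin{equation}\label{rzeta}
r^2=nv\zeta^2\Big[1-\tfrac13\gamma\zeta+\tfrac16(1-3v)\zeta^2+O(|\zeta|^3)\Big],
\end{equation}
so $r$ is bounded. By Lemma~\ref{rep}, $\Pr\{K\le k\}=\Phi(-r)-\kappa\varepsilon^2r\varphi(r)+O(\varepsilon^3)$. Therefore
\begin{equation}\label{wr}
w=-r\Big(1+\frac{1-v}{36\sigma^2}\Big)+O(\sigma^{-3}).
\end{equation}
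Inverting \eqref{rzeta}, we obtain
\[
A-np=-r\sqrt{nv}+\frac{\gamma r^2}6+\frac{(1+2v)r^3}{72\sigma}+O(\sigma^{-2}).
\]
It remains to insert \eqref{wr}, together with $A-np=k-Np+\frac12+\frac\gamma6$ and $\sqrt{nv}=\sigma+\frac v{6\sigma}+O(\sigma^{-3})$.
\end{proof}

Put
\[
a_0=q(-z),\qquad b_0=q(z)+1,\qquad d_0=b_0-a_0=2z\sigma+1+O(1/\sigma).
\]
These are semialgebraic functions of the real variables $p$ and $N$. By Chebyshev's inequality and Lemma~\ref{quantile}, the Clopper-Pearson upper and lower limits respectively solve
\begin{equation}\label{cpeq}
a_0(p,N)=k+O(\sigma^{-2}),\qquad b_0(p,N)=k+O(\sigma^{-2}).
\end{equation}
For $0\le\eta<\frac12$ define
\[
R_\eta(\alpha,\beta)=\frac z\sigma\Big[\frac{\gamma(\alpha+\beta)}3+(1-\eta)\frac{\alpha^2+\beta^2}2\Big],\qquad
H_\eta(\alpha,\beta)=\beta-\alpha-R_\eta(\alpha,\beta).
\]

\begin{lemma}\label{coverage}
Fix $M$ and let $\sigma$ be large. Let $a=a_0+\alpha\le b=b_0+\beta$, where $|\alpha|,|\beta|\le M\sigma$.

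{\rm(i)} If $a<b$ are integers, then
\[
\Pr\{a<K<b\}=1-\delta+\frac{\varphi(z)}\sigma\Big[H_0(\alpha,\beta)+O\Big(\frac{1+|\alpha|^3+|\beta|^3}{\sigma^2}\Big)\Big].
\]

{\rm(ii)} If $\Pr\{a\le K\le b\}\ge1-\delta-N^{-2}$, then $\beta-\alpha\ge c(\alpha^2+\beta^2)/\sigma-C$, where $c,C>0$ depend only on $M$ and $\delta$.
\end{lemma}

\begin{proof}
(i) Write $\Pr\{K\le a\}=\Phi(-z+e_1)$ and $\Pr\{K\le b-1\}=\Phi(z+e_2)$. Lemma~\ref{quantile} gives
\[
e_1=\frac\alpha\sigma+\frac{z\gamma\alpha}{3\sigma^2}+O\Big(\frac{1+\alpha^2}{\sigma^3}\Big),\qquad
e_2=\frac\beta\sigma-\frac{z\gamma\beta}{3\sigma^2}+O\Big(\frac{1+\beta^2}{\sigma^3}\Big).
\]
Substitute these into
\[
\Phi(z+e_2)-\Phi(-z+e_1)=1-\delta+\varphi(z)\big[e_2-e_1-\tfrac z2(e_1^2+e_2^2)\big]+O(|e_1|^3+|e_2|^3).
\]

(ii) Let $T=[-z+\frac\alpha\sigma,z+\frac\beta\sigma]$. By Lemma~\ref{quantile}, $\int_T\varphi\ge1-\delta-O(1/\sigma)$. Moreover,
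\[
\varphi(z)\frac{\beta-\alpha}\sigma-\Big[\int_T\varphi-(1-\delta)\Big]=\int_{T\triangle[-z,z]}|\varphi-\varphi(z)| .
\]
The right side is at least a positive multiple of $(\alpha^2+\beta^2)/\sigma^2$. This follows from Taylor's formula when that quantity is small, and from compactness otherwise.
\end{proof}

The following lemma supplies the formulas which attain our bounds.

\begin{lemma}\label{construct}
For every polynomial $t$ there is a monotone explicit formula with guaranteed coverage, using only arithmetic, square roots and case distinctions, such that
\[
s(k,N)=\frac{2vt'+\frac13\gamma t-t^2}{v}\Big(\frac kN\Big)+O(N^{-1/2})
\]
uniformly for $k/N$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
We first record a series reversion. Let $w$ be bounded, let $f_0,f_1$ be polynomials, and suppose that $\sigma$ is large and
\[
Np+w\sigma+f_0(p)+f_1(p)/\sigma=k+O(\sigma^{-2}).
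\]
With $y=Np-k$ we have $\sigma=\tau+\frac{\gamma(k/N)y}{2\tau}-\frac{y^2}{8\tau^3}+O(\tau^{-2})$. It follows that
\begin{equation}\label{revert}
Np=k-w\tau+\frac{\gamma w^2}2-f_0+\frac1\tau\Big[\frac{w^3}8-\frac{\gamma^2w^3}4+\frac{w\gamma f_0}2+wvf_0'-f_1\Big]+O(\tau^{-2}),
\end{equation}
where all functions on the right are evaluated at $k/N$. Applied to \eqref{cpeq}, this gives \eqref{cpwidth}.

Now put $e=z(\frac12t^2+\frac13\gamma t)$ and
\[
a=a_0+t(p)-\frac{e(p)}\sigma-\frac{C_1}{\sigma^2},\qquad b=b_0+t(p)+\frac{e(p)}\sigma+\frac{C_1}{\sigma^2}.
\]
For $\sigma\ge C_1\ge1$, the offsets $\alpha,\beta$ are bounded and $H_0=2C_1\sigma^{-2}+O(\sigma^{-3})$, with constants independent of $C_1$. When $\sigma$ is large, rounding $a$ down and $b$ up can only increase $H_0$. By Lemma~\ref{coverage}(i) we can therefore fix $C_1$ so that $\Pr\{a<K<b\}\ge1-\delta$ whenever $\sigma\ge C_1$.

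Choose $C_2$ large and then $\tau_0$ large. For $\tau\ge\tau_0$, let $NU$ be the explicit part of \eqref{revert} for the equation $a(p)=k$, plus $C_2\tau^{-2}$. Let $NL$ be the explicit part for $b(p)=k$, minus $C_2\tau^{-2}$. Let $k_0\le N/2$ be the real value of $k$ at which $\tau=\tau_0$. Use the interval $[0,U(k_0,N)]$ for $k<k_0$, and $[L(N-k_0,N),1]$ for $k>N-k_0$. If $N<4\tau_0^2$, use $[0,1]$. For $\tau\ge\tau_0$ the limits lie in $[0,1]$, and $NL$ and $NU$ have derivative $1+O(1/\tau)$ in $k$. Hence the formula is monotone.

We check the coverage. On the range $\sigma\ge\tau_0/4$, the functions $a$ and $b$ increase with $p$ and take every value in $[k_0,N-k_0]$. By the choice of $C_2$, the limit $U$ is at least the root of $a(p)=k$, and $L$ is at most the root of $b(p)=k$. So if $\sigma\ge\tau_0/2$, the interval of every $k\in(a,b)$ contains $p$, and the coverage is at least $1-\delta$. If $\sigma<\tau_0/2$ and, say, $p\le\frac12$, then $Np<\tau_0^2/2\le k_0/2$. The interval of every $k<k_0$ then contains $p$, and $\Pr\{K\ge k_0\}\le\tau_0^{-2}\le\delta$ by Chebyshev's inequality.

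Finally, collecting the terms of \eqref{revert} which involve $t$ gives
\[
N(W-W^*)=\frac{2e-z\gamma t-2zvt'}\tau+O(\tau^{-2})=\frac z\tau\Big(t^2-\frac{\gamma t}3-2vt'\Big)+O(\tau^{-2}).\qedhere
\]
\end{proof}

We turn to the lower bounds. Fix a compact interval $I\subset(0,1)$, so that $\sigma\asymp\sqrt N$ on $I$. Let $a(p,N)$ and $b(p,N)$ be real functions such that
\begin{equation}\label{cov}
\Pr\{a\le K\le b\}\ge1-\delta-N^{-2}\qquad\text{for all $p\in I$ and all large integers $N$.}
\end{equation}
Put
\[
\alpha=a-a_0,\quad\beta=b-b_0,\quad d=b-a,\quad G_N=\{p\in I:\ |\alpha|,|\beta|\le N^{1/3}\}.
\]
Fix $0<\eta<\frac12$. Let $N$ be a large integer, let $p\in G_N$, and let $i,j$ be integers with $0<a-i\le1$ and $0<j-b\le1$. Then Lemma~\ref{coverage}(i) gives
\begin{equation}\label{integer}
H_{\eta/2}(i-a_0,\,j-b_0)=j-i-d_0-R_{\eta/2}(i-a_0,\,j-b_0)\ge-C/N .
\end{equation}
Here the cubic error terms have been absorbed into $R_0-R_{\eta/2}$, using $N^{1/3}=o(\sigma)$. The partial derivatives of $H_\eta$ are $\pm1+O(N^{-1/6})$ in this range, and $H_\eta\ge H_{\eta/2}$. Hence
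\begin{equation}\label{gap}
H_\eta(\alpha,\beta)\ge-2(j-i-d)-C/N\ge-5 .
\end{equation}
For definable boundaries, the allowance $j-i-d$ in this inequality is essentially lost.

\begin{lemma}\label{key}
If $a$ and $b$ are definable functions of the real variables $p,N$ and satisfy \eqref{cov}, then, as $N\to\infty$ through the integers,
\[
\int_{G_N}\max\{0,-H_\eta(\alpha,\beta)\}\,dp=o(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $\lambda>0$ and real $N$, let $E_N(\lambda)=\{p\in G_N:H_\eta(\alpha,\beta)<-\lambda/\sqrt N\}$. These sets form a definable family. We prove two claims about their measure.
\begin{itemize}
\item[(a)] $|E_N(\epsilon)|\to0$ for every $\epsilon>0$.
\item[(b)] $|E_N(M)|=O(N^{-3/5})$ for some constant $M$.
\end{itemize}
By \eqref{gap}, the integral is at most $(\epsilon+M|E_N(\epsilon)|)/\sqrt N+5|E_N(M)|$. So the claims imply the lemma.

{\it Proof of} (a). Suppose that (a) fails. By (T1), $E_N(\epsilon)$ contains an interval of some fixed positive length for arbitrarily large $N$, and hence for all large real $N$. Its left endpoint can be chosen definably, and then it converges. So $E_N(\epsilon)$ contains a fixed interval $J$ for all large $N$.

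By (T3) we may shrink $J$ to a compact interval on which, for large $N$, the functions $\alpha,\beta$ are $C^1$ and their partial derivatives are monotone in $p$. Since $\alpha,\beta=O(N^{1/3})$, their $p$-derivatives are $O(N^{1/3})$ on the middle third of $J$. By (T2), their $N$-derivatives are $o(N^{-1/2})$ at the endpoints of $J$, and hence uniformly on $J$. Replace $J$ by its middle third. Uniformly on $J$,
\begin{align*}
\partial_pa&=N+o(N),&\partial_Na&=p+o(1),\\
\partial_pd&=z\gamma N/\sigma+o(N^{1/2}),&\partial_Nd&=zv/\sigma+o(N^{-1/2}).
\end{align*}
We may thus use $(a,N)$ as coordinates and write $d=D(a,N)$. Since $v-p\gamma=p^2$,
\begin{equation}\label{slopes}
\partial_aD=\frac{z(1-2p)}\sigma+o(N^{-1/2}),\qquad\partial_ND=\frac{zp^2}\sigma+o(N^{-1/2}).
\end{equation}

Choose $p_0$ in the interior of $J$ with $(1-2p_0)/p_0^2$ irrational. The sequence $d(p_0,N)$ tends to infinity in steps of size $O(N^{-1/2})$. So there are arbitrarily large integers $N_0$ and $m$ with $d(p_0,N_0)=m+O(N_0^{-1/2})$. Put $i_0=\lfloor a(p_0,N_0)\rfloor$. By \eqref{slopes}, $\sqrt{N_0}\,[D(i_0,N_0)-m]$ is bounded. Also, for bounded integers $l_1,l_2$,
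\[
\sqrt{N_0}\,[D(i_0+l_1,N_0+l_2)-D(i_0,N_0)]=\frac{z\,[(1-2p_0)l_1+p_0^2l_2]}{\sqrt{v(p_0)}}+o(1).
\]
The numbers $(1-2p_0)l_1+p_0^2l_2$ are dense in $\mathbb R$. A finite set of pairs $(l_1,l_2)$ therefore gives as fine a net of a given bounded interval as we wish. Consequently there are arbitrarily large integers $N$, integers $i,m$, and points $p$ interior to $J$, with
\[
a(p,N)=i,\qquad0<m-d(p,N)<\frac\epsilon{4\sqrt N}.
\]
Put $j=i+m$ and increase $p$ very slightly. Then $i<a$ and $b<j$, and the bounds on $m-d$ still hold. By \eqref{gap}, $H_\eta(\alpha,\beta)\ge-\frac\epsilon{2\sqrt N}-\frac CN$. This contradicts $p\in E_N(\epsilon)$.

{\it Proof of} (b). Suppose that (b) fails for a given $M$. By (T1) and (T2), for all large real $N$ the set $E_N(M)$ contains an interval of length $N^{-3/5}$ on which $\alpha$ and $\beta$ are continuous and monotone. Their variations there are at most $2N^{1/3}=o(N^{2/5})$. Hence there is a closed subinterval $J_N$ of length $2/N$ on which each varies by at most $\frac14$. We choose $J_N$ definably. It then converges to a point $p_\infty\in I$. For large $N$, the function $a$ increases by more than $1$ across $J_N$, while $d$ varies by less than $\frac23$.

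Let $F(N)$ be the maximum of $d$ on $J_N$, attained at a point $p^*$. The function $F$ is definable, and $F(N)/\sqrt N\to2z\sqrt{v(p_\infty)}\in(0,z]$. By (T2), $0<F'(N)<z/\sqrt N$ for large $N$. So there are arbitrarily large integers $N$ and $m$ with
\[
F(N)<m\le F(N)+z/\sqrt N .
\]
Choose $p\in J_N$ and an integer $i$ with $0<a(p,N)-i<m-F(N)$, and put $j=i+m$. Then $0<j-b(p,N)\le1$, so \eqref{integer} applies at $p$.

The offsets $i-a_0$ and $j-b_0$ at $p$ are within $2$ of the values $\alpha^*,\beta^*$ of $\alpha,\beta$ at $p^*$. Also $|p-p^*|\le2/N$. Passing from the first set of arguments to the second therefore changes $d_0+R_{\eta/2}$ by $O((1+|\alpha^*|+|\beta^*|)/\sqrt N)$. At $p^*$, the difference $R_{\eta/2}-R_\eta$ equals $\frac{\eta z}{4\sigma}(\alpha^{*2}+\beta^{*2})$. This absorbs the change up to $C_\eta/\sqrt N$, with $C_\eta$ independent of $M$. Hence
\[
H_{\eta/2}(i-a_0,j-b_0)\Big|_p\ \le\ H_\eta(\alpha^*,\beta^*)\Big|_{p^*}+\frac{z+C_\eta}{\sqrt N}\ <\ \frac{z+C_\eta-M}{\sqrt N}.
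\]
For $M=z+C_\eta+1$ this contradicts \eqref{integer}.
\end{proof}

With these lemmas in hand we prove the theorems, beginning with the sharp one.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $I\subset(0,1)$ be a compact interval whose interior contains the support of $u$. Put $\omega=u^2v^{-1/3}$, and note that $|\omega'|\le C\sqrt\omega$. By \eqref{saving}, we must show that
\begin{equation}\label{goal}
\liminf_{N\to\infty}\sqrt N\sum_k\omega(\tfrac kN)(W-W^*)\ge-4z\int v^{7/6}(u')^2.
\end{equation}
Define, with $k$ ranging over the real interval $[0,N]$,
\[
a=\sup\big(\{0\}\cup\{k:U(k,N)<p\}\big),\qquad b=\inf\big(\{N\}\cup\{k:L(k,N)>p\}\big).
\]
These functions are definable. The interval of $k$ contains $p$ if $a<k<b$. By monotonicity, it contains $p$ only if $a\le k\le b$. Thus \eqref{cov} holds, and this is our only use of the coverage guarantee. Moreover,
\[
\sum_k\omega(\tfrac kN)W\ge\int_IS(p)\,dp,\qquad\text{where } S(p)=\sum_{a<k<b}\omega(\tfrac kN).
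\]
Put $S_1(p)=\int_a^b\omega(y/N)\,dy$ and $S_0(p)=\int_{a_0}^{b_0}\omega(y/N)\,dy$.

{\it Step 1: sums and integrals.} We claim that
\begin{equation}\label{saw}
\int_{G_N}(S-S_1)\,dp=O(N^{-2/3}),\qquad\sum_k\omega(\tfrac kN)W^*=\int_IS_0\,dp+O(N^{-2/3}).
\end{equation}
Let $\psi(y)=y-\lfloor y\rfloor-\frac12$. The difference $S-S_1$ is bounded. When $b$ is not an integer, Euler's summation formula gives
\[
S-S_1=\omega(a/N)\psi(a)-\omega(b/N)\psi(b)+O(1/N).
\]
Apart from finitely many points, $G_N$ splits into boundedly many intervals on which $a$ and $b$ have continuous monotone derivatives in $p$. Consider one of them. Where $\partial_pa\le N/2$, the offset $\alpha$ decreases at rate at least $N/3$, so this part has length at most $6N^{-2/3}$. The same holds for $b$. On the remaining subinterval, $1/\partial_pa$ is monotone and at most $2/N$, and $\omega(y/N)\psi(y)$ has a bounded primitive. The second mean value theorem gives $\int\omega(a/N)\psi(a)\,dp=O(1/N)$ there, and likewise for $b$. This proves the first estimate.

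By \eqref{cpeq}, for $k/N$ in the support of $u$, the width $W^*$ is within $O(N^{-2})$ of the measure of $\{p\in I:a_0<k<b_0\}$. The second estimate therefore follows from the same argument applied to $a_0,b_0$.

{\it Step 2: the set $I\setminus G_N$.} By \eqref{cov} and Chebyshev's inequality, $\alpha\le C_3\sigma$ and $\beta\ge-C_3\sigma$ for a constant $C_3>0$. Truncate $\alpha$ from below at $-(C_3+1)\sigma$ and $\beta$ from above at $(C_3+1)\sigma$. This can only decrease $S$, and it preserves $\alpha^2+\beta^2>N^{2/3}$. If a truncation takes effect, then $\beta-\alpha\ge\sigma$. Otherwise Lemma~\ref{coverage}(ii) applies. In both cases $\beta-\alpha\ge c(\alpha^2+\beta^2)/\sigma$ for large $N$, with some $c>0$.

For $|y-Np|=O(\sqrt N)$ we have
\begin{equation}\label{linear}
\omega(y/N)=\omega(p)+\omega'(p)(y/N-p)+O(1/N).
\end{equation}
With $\omega=\omega(p)$, it follows for large $N$ that
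\[
S-S_0\ge\omega(\beta-\alpha)-C\sqrt\omega\,\frac{|\alpha|+|\beta|}{\sqrt N}-C\omega-\frac C{\sqrt N}\ge\omega-\frac{C'}{\sqrt N}.
\]
So the negative part of $\sqrt N(S-S_0)\mathbf 1_{I\setminus G_N}$ is bounded. It vanishes for large $N$ at each $p$ with $\omega(p)>0$. At a non-isolated zero of $\omega$, all derivatives of $\omega$ vanish, and the negative part is at most $\sqrt NS_0\to0$. The isolated zeros are countable. By dominated convergence,
\begin{equation}\label{far}
\int_{I\setminus G_N}(S-S_0)\,dp\ge-o(N^{-1/2}).
\end{equation}

{\it Step 3: the set $G_N$.} Here \eqref{linear} gives
\begin{equation}\label{near}
S_1-S_0=\omega(\beta-\alpha)+\frac{zv\omega'}\sigma(\alpha+\beta)+\frac{\omega'(\beta^2-\alpha^2)}{2N}+O(N^{-2/3}).
\end{equation}
For $|\xi|\le N^{1/3}$, the bound $|\omega'|\le C\sqrt\omega$ yields
\[
\frac{|\omega'|\xi^2}{2N}\le\frac{\eta z\omega\xi^2}{2\sigma}+O(N^{-5/6}).
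\]
Write $\beta-\alpha=H_\eta+R_\eta$, and use the identity $\frac13\gamma\omega+v\omega'=2v^{2/3}uu'$. Completing the square, we obtain
\begin{align*}
S_1-S_0&\ge\omega H_\eta+\frac z\sigma\sum_{\xi=\alpha,\beta}\Big[\frac{1-2\eta}2\,\omega\xi^2+2v^{2/3}uu'\xi\Big]-O(N^{-2/3})\\
&\ge\omega H_\eta-\frac{4z\,v^{7/6}(u')^2}{(1-2\eta)\sqrt N}-O(N^{-2/3}).
\end{align*}
Integrate over $G_N$, apply Lemma~\ref{key}, and combine the result with \eqref{saw} and \eqref{far}. Letting $\eta\to0$ gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Necessity follows from part (i). Conversely, assume \eqref{hardy}, and let a compact interval $I\subset J$ and $\epsilon>0$ be given. Choose $x_1\in J$ to the left of $I$, and solve
\[
4(v^{7/6}y')'+(g-\tfrac\epsilon2)v^{1/6}y=0,\qquad y(x_1)=0,\quad y'(x_1)=1.
\]
Suppose that $y(x_2)=0$ for some $x_2>x_1$ in $J$. Integration by parts over $[x_1,x_2]$ then gives $4\int v^{7/6}(y')^2<\int gv^{1/6}y^2$. This is impossible, since \eqref{hardy} extends by mollification to the function $y\mathbf 1_{[x_1,x_2]}$. So $y>0$ on $I$. The function $t=-2vy'/y$ satisfies
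\[
\frac{2vt'+\frac13\gamma t-t^2}v=-\frac{4(v^{7/6}y')'}{v^{1/6}y}=g-\frac\epsilon2\qquad\text{on }I.
\]
Approximate $t$ by a polynomial in $C^1(I)$ and apply Lemma~\ref{construct}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nofree}]
Take a smooth $u$ with $0\le u\le1$ and $|u'|\le2/\rho$, equal to $1$ on $[2\rho,1-2\rho]\supset I_0$ and to $0$ outside $I=[\rho,1-\rho]$. Then $\int v^{7/6}(u')^2=O(\rho^{1/6})$. Put $c'=\frac c3\int_{I_0}v^{1/6}$, and choose $\rho$ so that the right side of \eqref{mainineq} is less than $c'$. If $s\ge c$ on $I_0$ and $s>-c'$ on $I$, the average in \eqref{mainineq} is at least $2c'-o(1)$. This can happen for only finitely many $N$. The last assertion is Lemma~\ref{construct} with $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounded}]
Define $\tilde s(x,N)$ for real $x,N$ by \eqref{saving} with $k=xN$, replacing $W^*$ by the explicit part of \eqref{cpwidth}. Then $\tilde s$ is definable, and $s(k,N)=\tilde s(k/N,N)+O(N^{-1/2})$ on compact ranges of $k/N$. Apply (T3) to the functions $\tilde s(x,N)$, $L(xN,N)$ and $U(xN,N)$, and let $X_1$ be the union of the three exceptional sets. Let $X_2$ be the definable set of $x$ with $\tilde s(x,N)\to+\infty$.

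If $X_2$ is finite, take $X=X_1\cup X_2$. On a compact interval avoiding $X$, and for large $N$, the maximum of $\tilde s$ is attained at an endpoint. It is therefore bounded above.

Otherwise $X_2\setminus X_1$ contains a compact interval $J$ of positive length. By monotonicity, $\tilde s\to\infty$ uniformly on $J$. In particular, $W\to0$ there. For each $p$ interior to $J$, guaranteed coverage gives an outcome $k=Np+o(N)$ whose interval contains $p$, so that both its limits are $p+o(1)$. Comparing two such points $p$ shows that $L$ and $U$ are nondecreasing for $k/N\in J$ and large $N$.

Extend $L$ and $U$ from this range as constants in $k$ on either side. The resulting formula is monotone for large $N$. For $p$ in a compact interval $I$ interior to $J$, its coverage differs from the original coverage by an exponentially small amount. Thus \eqref{cov} holds, and the proof of Theorem~\ref{main}(i) applies to any $u\ne0$ supported in the interior of $I$. This contradicts $\tilde s\to\infty$ on $J$.
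\end{proof}

\begin{proof}[Proof of Theorem~\ref{growing}]
Keep the notation of the proof of Theorem~\ref{main}(i), and fix $\epsilon\in(0,1)$. We must show that $\sum_k\omega(k/N)(W-W^*)\ge-o(1)$.

Partition $I$ into points and intervals such that, on each interval, $a$ and $b$ have continuous monotone derivatives, and each of the conditions $p\in G_N$ and $\beta-\alpha<-\epsilon$ holds everywhere or nowhere. The breakpoints are defined from the graphs of $L$ and $U$ by first-order formulas with a fixed number of variables. With a fixed number of variables, quantifier elimination increases the number and degrees of the polynomials only polynomially \cite[Chapter 14]{BPR}. So if $c_0$ is small enough, $O(N^{1/10})$ pieces suffice.

Step 1 above now has total error $O(N^{1/10-2/3})$. Step 2 is unchanged. By \eqref{near}, $S_1-S_0=\omega(\beta-\alpha)+o(1)$ on $G_N$. Since $R_{\eta/2}\ge-C/\sqrt N$, inequality \eqref{integer} gives
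\begin{equation}\label{count}
j-i\ge d_0-C/\sqrt N,
\end{equation}
and in particular $\beta-\alpha\ge-3$ on $G_N$. It remains to show that the pieces in $G_N$ with $\beta-\alpha<-\epsilon$ have total length $o(1)$. For this it is enough that each has length less than $N^{-1/5}$.

Suppose that one of them is at least this long. On it, $d_0$ has first derivative $O(\sqrt N)$ and second derivative at most $-c\sqrt N$. So $d_0$ varies by at least a constant multiple of $N^{1/10}$. There is therefore an integer $m$ and a subinterval of length at least $c'\epsilon/\sqrt N$ on which
\[
m+\tfrac\epsilon2<d_0<m+\epsilon,\qquad\text{and hence}\qquad d<m .
\]
On this subinterval $a_0$ increases by an amount of order at least $\sqrt N$, while $|\alpha|\le N^{1/3}$. So $a$ crosses an integer $i$. Just after the crossing we have $i<a$ and $b<i+m$. Then $j=\lfloor b\rfloor+1$ satisfies $j-i\le m<d_0-\frac\epsilon2$, contrary to \eqref{count}.
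\end{proof}

\begin{remark}\label{search}
Explicitness is essential. The constructions in \cite{Crow,BS,Casella} use, for each $p$, a run of consecutive integers of least cardinality with probability at least $1-\delta$. By Lemma~\ref{coverage}(i), such a run has at most $\lceil2z\sigma+C/\sigma\rceil$ points. Averaged over $p$, this exceeds $2z\sigma$ by $\frac12+o(1)$, whereas $d_0$ exceeds it by $1+o(1)$. The estimate in Step 2 shows that $G_N=I$ for these runs when $N$ is large. Then \eqref{linear} gives
\[
\sum_k\omega(\tfrac kN)(W^*-W)\ge\big(\tfrac12-o(1)\big)\int\omega .
\]
These intervals thus save order $\sqrt N$ trials on average over every range of proportions. By Theorem~\ref{bounded}, no explicit formula with guaranteed coverage matches their widths even to within $o(1/N)$.
\end{remark}

\section{A Practical Formula and Numerical Examples}

We have not computed the constants in Lemma~\ref{construct}. For practical use, a change of arguments in the formula of \cite{CZA} is enough to reach the order allowed by Theorem~\ref{bounded}. Closed forms with the correct leading term were already available from the inequality of Zubkov and Serov \cite{ZS}; see Short \cite{Short}. The unit shift in that inequality leaves an excess width of order $1/N$, which is a loss of order $\sqrt N$ trials.

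\begin{theorem}\label{practical}
For $0\le k<N$, take $A,B,n,x$ from \eqref{shift} and define
\[
U(k,N)=x+\frac34\cdot\frac{1-2x+\sqrt{1+4\theta\,nx(1-x)}}{1+\theta n},\qquad
\theta=\frac{9}{4\big[z^2+\frac1{10}(\frac1A+\frac1B)\big]}.
\]
Put $U(N,N)=1$ and $L(k,N)=1-U(N-k,N)$. For all $N\ge1$ and all $\delta\in(0,1)$, this interval contains the Clopper-Pearson interval, and so it has guaranteed coverage. Uniformly for $k/N$ in compact subsets of $(0,1)$, with $v=v(k/N)$,
\begin{equation}\label{loss}
s(k,N)=-\frac1v\Big[\frac1{10z^2}+\frac{(1-3v)z^2+1-v}{18}\Big]+O(N^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
We first bound the constant of Lemma~\ref{rep}. Write $\Lambda=c_1(A)c_1(B)c_2(n)$, where
\[
c_1(A)=\frac{\sqrt{2\pi}A^{A-1/6}e^{-A}}{\Gamma(A+\frac13)},\qquad c_2(n)=\frac{\Gamma(n+\frac23)}{\sqrt{2\pi}\,n^{n+1/6}e^{-n}}.
\]
Both tend to $1$ at infinity by Stirling's formula. Put $\ell_i(y)=\ln c_i(y)-\ln c_i(y+1)$. Differentiation gives
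\[
\ell_1''(y)=\frac{9y^2+14y+1}{6y^2(y+1)^2(3y+1)^2}\le\frac5{18y^2(y+1)^2}\le\frac1{20}\Big(\frac1y-\frac1{y+1}\Big)''\qquad(y>0)
\]
and
\[
\ell_2''(y)=-\frac{9y^2+4y-4}{6y^2(y+1)^2(3y+2)^2}<0\qquad(y\ge1).
\]
A convex function tending to zero at infinity is nonnegative. Hence $\ell_1(y)\le\frac1{20}(\frac1y-\frac1{y+1})$ and $\ell_2(y)\le0$. Summing along $y,y+1,\dots$, we get $\ln\Lambda\le\frac1{20}(\frac1A+\frac1B)$.

Let $z_1=\sqrt{9/(4\theta)}$, so that $\Lambda\le e^{(z_1^2-z^2)/2}$. The number $U$ is the root larger than $x$ of
\begin{equation}\label{quadratic}
n(U-x)^2=z_1^2\,v\Big(\frac{2U+x}3\Big).
\end{equation}
If $U\ge1$, it certainly exceeds the Clopper-Pearson limit. Otherwise $r(U)\ge z_1$ by Lemma~\ref{kl}. Since $e^{y^2/2}\Phi(-y)$ is decreasing, Lemma~\ref{rep} gives, at $p=U$,
\[
\Pr\{K\le k\}\le e^{(z_1^2-z^2)/2}\,\Phi(-z_1)\le\Phi(-z)=\frac\delta2 .
\]
So $U$ is at least the Clopper-Pearson upper limit. The lower limit follows by symmetry.

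For \eqref{loss}, use the notation of Lemma~\ref{quantile} with $y=U$. Equation \eqref{quadratic} becomes
\[
(\varepsilon z_1)^2=\xi^2\Big[1-\tfrac23\gamma(x)\xi+\tfrac49(1-3v(x))\xi^2+O(|\xi|^3)\Big].
\]
Comparing with \eqref{rxi} and using $z_1^2=z^2+\varepsilon^2/10$, we find
\[
r(U)^2=z^2+\Big[\frac1{10}+\frac{(1-3v)z^4}{18}\Big]\tau^{-2}+O(\tau^{-3}).
\]
By \eqref{wr}, the value of $w$ at $p=U$ is $-z-\frac12zQ\tau^{-2}+O(\tau^{-3})$, where $Q$ is the bracket in \eqref{loss}. By Lemma~\ref{quantile} and \eqref{revert}, $NU$ exceeds its Clopper-Pearson counterpart by $zQ/(2\tau)+O(\tau^{-2})$. The lower limit contributes the same amount, and \eqref{loss} follows.
\end{proof}

At the $95\%$ level, the limiting loss in \eqref{loss} is about $0.5$ trials at $k/N=0.5$ and about $2.6$ trials at $k/N=0.1$. The following table compares the intervals for $N=100$ and $\delta=0.05$.

\medskip
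\begin{center}
\begin{tabular}{cccc}
$k$ & Clopper-Pearson & Theorem~\ref{practical} & Rigorous formula of \cite{CZA}\\ \hline
$0$ & $[0,\ 0.0362]$ & $[0,\ 0.0401]$ & $[0,\ 0.0476]$\\
$10$ & $[0.0490,\ 0.1762]$ & $[0.0483,\ 0.1769]$ & $[0.0366,\ 0.2015]$\\
$50$ & $[0.3983,\ 0.6017]$ & $[0.3981,\ 0.6019]$ & $[0.3664,\ 0.6336]$
\end{tabular}
\end{center}
\medskip

No fixed choice of $\theta$ in the unshifted formula of \cite{CZA} gives a bounded loss together with guaranteed coverage. That formula has $NW=3\tau/\sqrt\theta+O(1/\tau)$. By \eqref{cpwidth} and Theorem~\ref{bounded}, guaranteed coverage forces the strict inequality $\theta<9/(4z^2)$, and then a fixed fraction of the sample is lost.

Lemma~\ref{construct} also shows what can be gained by favoring some proportions. The choice $t=-\gamma$ gives the limiting saving $4-\frac43\gamma^2/v$. This is four trials at $k/N=\frac12$, and it turns into a loss once $v<\frac17$. By Corollary~\ref{nofree}, some loss of this kind accompanies every gain made by a monotone formula. We do not know whether monotonicity can be dropped from that corollary, and our lower bounds do not cover the regime $k/N\to0$ or $1$.

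\end{document}
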